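\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\algname}{\textsc{MarginSearch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Globally Margin-Approaching Attack on Smoothed Classifiers:\\ Cubic Exponent for $\ell_2$, Quartic for $\ell_\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-confidence attack looks for the smallest perturbation that changes a prediction, whose norm is called the margin. The usual guarantees for such attacks are local. We give a global guarantee for every Gaussian-smoothed classifier, whatever its base network, and study its cost in running time. Let $n$ be the input dimension, $R$ the Euclidean radius of the search region in units of the noise level, and $\eps$ a tolerance on the class scores. We propose \algname, which computes the $\ell_2$ margin in time $\poly(n)\exp(\tilde O(R^3/\eps))$. For other norms, or under a box constraint, the time is $\poly(n)\exp(O(R^4/\eps^2))$. Under the exponential time hypothesis (ETH), the exponent 4 is optimal for every $\ell_p$ with $2<p\le\infty$, and for $\ell_2$ with a box. The unconstrained Euclidean margin is thus strictly easier. The exponent 3 is optimal under a standard conjecture on tensor PCA, and ETH alone excludes exponents below $8/3$. If the gradient at the closest adversarial example is bounded below, the $\ell_2$ exponent drops to 2. As a by-product, the spectral norm of a tensor can be approximated to within $\eps$ times its Frobenius norm in time $\poly(n)2^{\tilde O(1/\eps)}$.
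\end{abstract}

\section{Introduction}

Adversarial attacks on a classifier come in two forms. A fix-perturbation attack does as much damage as it can within a given norm. A zero-confidence attack tries to find the closest misclassified point, and so measures the \emph{margin} of the input. Zhang et al.~\cite{zhang} proposed a zero-confidence attack, \textsc{MarginAttack}, as a tool for evaluating robustness. They proved that it converges under nine assumptions, one of which is that an iterate has already entered a suitable neighborhood of a local optimum. To look for better optima they used random restarts. They also found that $\ell_2$ and $\ell_\infty$ call for different update rules, and they treated the box constraint on the pixels separately.

An evaluation needs the global margin, so three questions remain. Can a number of restarts that does not grow with the dimension reach it? Which of the assumptions matter? Do the norm and the box really change the difficulty?

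For arbitrary networks the problem is NP-hard \cite{katz}. We therefore consider Gaussian-smoothed classifiers \cite{lecuyer,cohen}, and put no condition on the base classifier. Their decision boundaries can have many local optima and regions of vanishing gradient. We propose \algname, a polynomial-time randomized trial whose chance of reaching a global optimum does not depend on the dimension. The running time of its restarts, and the corresponding lower bounds, are shown in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Logarithm of the time needed to compute the margin, omitting $\poly(n)$ factors in the time. The lower bounds are for $\eps=m=1/2$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
$\ell_2$, gradient $\ge m$ at the optimum & $\tilde O(R^2/m^2)$ & $\Omega(R^2)$ (black box)\\
$\ell_2$ & $\tilde O(R^3/\eps)$ & $R^{3-o(1)}$ (tensor PCA); $R^{8/3-o(1)}$ (ETH)\\
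$\ell_2$ with a box & $O(R^4/\eps^2)$ & $R^{4-o(1)}$ (ETH)\\
$\ell_p$, $2<p\le\infty$ & $O(R^4/\eps^2)$ & $R^{4-o(1)}$ (ETH)\\
\bottomrule
\end{tabular}
\end{table}

The main result is the second row. A smoothed classifier can hide an NP-hard problem in about $R^4$ directions, as the last two rows show. On the Euclidean ball, we prove that all but $\tilde O(R^3/\eps)$ directions can be removed by linear algebra.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} describes the algorithm and states its guarantee, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclu} lists what stays open. All proofs are in the appendix.

\section{Related Works}
\label{sec:related}

DeepFool \cite{deepfool}, the Carlini--Wagner attack \cite{cw}, \textsc{MarginAttack} \cite{zhang} and gradient attacks on smoothed classifiers \cite{salman} give upper bounds on the margin. Randomized smoothing \cite{lecuyer,cohen} gives lower bounds. Neither kind of bound need be close to the margin of a given classifier. Mohapatra et al.~\cite{mohapatra} observed that the derivatives of all orders at the input determine the exact safe region of a smoothed classifier, and built a certificate from the first derivative. Even if all derivatives were known, a nonconvex problem in dimension $n$ would be left. The time needed to solve that problem is our subject.

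The closest algorithmic work reduces the dimension first and then searches exhaustively. De, Mossel and Neeman \cite{dmn} and Diakonikolas et al.~\cite{dkktz} use the fact that a smoothed bounded function has few influential directions. Applied directly to a ball of radius $R$, this leaves exponentially many directions in $R^2$, and the search takes doubly exponential time. For tensors, additive approximation relative to the Frobenius norm goes back to Fernandez de la Vega et al.~\cite{dkkv}. Keeping the top $O(1/\eps^2)$ singular directions of each mode and searching a net takes time $\poly(n)2^{\tilde O(1/\eps^2)}$, and we know of no better earlier bound. Subexponential algorithms for other problems on the sphere, with other normalizations, are given in \cite{bks,jwx}.

Several ingredients are borrowed. The alignment of the optimal perturbation with the gradient underlies \cite{zhang}. A random step before a gradient step appears in \cite{tramer}, and recursive quadratic regularization in \cite{allenzhu}. Lem.~\ref{lem:tilt} is a quantitative form of the argument of Alexandrov and Jensen that a generic linear tilt makes a maximum nondegenerate \cite[Lem.~A.3]{cil}. Using an $\ell_p$ constraint to force Boolean solutions is standard in the hardness of matrix norms \cite{bv}, and our quadratic tests resemble the collision tests of \cite{abdfs}.

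\section{The \algname{} Algorithm}
\label{sec:alg}

Vectors and matrices are bold, and $\bm\xi$ is a standard Gaussian vector. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $\tilde O$ hides powers of $\log(R/\eps)$. Time counts arithmetic operations, random samples and evaluations of the base classifier. An eigendecomposition or a Euclidean projection onto the search region is charged $\poly(n)$. As is usual for randomized smoothing, we do not track rounding errors.

\subsection{Problem Formulation}

Let $\pi_0,\dots,\pi_{C-1}:\mathbb R^n\to[0,1]$ be arbitrary measurable class scores, for example one-hot labels. The smoothed scores are $l_i(\bm x)=\E\,\pi_i(\bm x+\sigma\bm\xi)$. For an input $\bm x_0$ with label $t$, put $c_i=l_t-l_i$ and $c=\min_{i\ne t}c_i$. Let $d$ be a norm, and let $\mathbb X\ni\bm x_0$ be either $\mathbb R^n$ or a closed box. Define
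\[
\rho_\eps=\inf\{d(\bm x-\bm x_0):\ \bm x\in\mathbb X,\ c(\bm x)\le-\eps\},
\]
so that $\rho_0$ is the margin.

Given a cap $r>0$ and $0<\eps\le1/2$, the \emph{margin problem} is to do one of the following:
\begin{itemize}
\item return $\hat{\bm x}\in\mathbb X$ with $c(\hat{\bm x})<0$ and $d(\hat{\bm x}-\bm x_0)\le\min\{r,\rho_\eps\}$; or
\item report, correctly, that $\rho_\eps>r$.
\end{itemize}
A returned point thus has distance between $\rho_0$ and $\rho_\eps$. The size of the problem is
\[
R=\max\Big\{1,\ \max_{d(\bm v)\le r}\|\bm v\|/\sigma\Big\}.
\]
Apart from the floor at 1, this is $r/\sigma$ for $\ell_2$ and $r\sqrt n/\sigma$ for $\ell_\infty$.

After rescaling to $\bm x_0=\bm0$ and $\sigma=1$, the core task is to maximize $F(\bm x)=\E f(\bm x+\bm\xi)$ over a convex set, where $f=\pi_i-\pi_t$. We need only that $f$ is measurable, has at most polynomial growth, and satisfies
\begin{equation}
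\Var f(\bm x+\bm\xi)\le1\qquad\text{whenever }\|\bm x\|\le R.
\label{eq:var}
\end{equation}

\subsection{The \algname{} Procedure}

We first treat the ball $\mathbb K=\{\|\bm x\|\le\varrho\}$ with $\eps\le\varrho\le R$. Let $S$ be the least positive integer with $2^S\ge10^8S^5R^4/\eps^2$, so that $S=O(\log(R/\eps))$. Put
\begin{equation}
J=\lceil\log_2S\rceil,\quad
\beta=\frac{\eps}{4SJ},\quad
a=\frac{\beta}{R^2},\quad
\theta=\frac1{10^4J^2},\quad
\tau^2=\frac{\beta}{10^4J},\quad
\eta^2=\frac{\theta\beta}{22R}.
\label{eq:par}
\end{equation}
A trial has $S$ phases. Each phase works in an affine subspace $\mathbb L=\{\bm p+\bm U\bm w:\bm w\in\mathbb R^k\}$, where $\bm U^T\bm U=\bm I$ and $\bm U^T\bm p=\bm0$. It keeps a nonnegative quadratic penalty $Q(\bm w)$, whose Hessian we call $\bm A$ and whose minimizer we call $\bar{\bm w}$. There are three moves.

\textbf{Probe Move:} With $s=\sqrt{1-\eta^2}$, define
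\begin{equation}
\bm g_\eta(\bm y)=s^{-1}\E[f(\bm y+s\bm\xi)\bm\xi],\qquad
\bm H_\eta(\bm y)=s^{-2}\E[f(\bm y+s\bm\xi)(\bm\xi\bm\xi^T-\bm I)].
\label{eq:probe}
\end{equation}
These are the gradient and Hessian of $f$ smoothed with variance $s^2$. Draw $\bm y,\bm y'$ independently from $\mathcal N(\bm0,\eta^2\bm I)$. Compute Monte Carlo estimates $\hat{\bm g}$ of $\bm g_\eta(\bm y)$ and $\hat{\bm H}$ of $\bm H_\eta(\bm y')$, as specified in Lem.~\ref{lem:probe}.

\textbf{Newton Move:} Draw a tilt $\bm h\sim\mathcal N(\bm0,(\tau^2/k)\bm I_k)$ and a multiplier $\hat\lambda$ uniform on $[0,19/\varrho]$. Form
\begin{equation}
\bm B=\bm A+\hat\lambda\bm I-\bm U^T\hat{\bm H}\bm U,\qquad
\bm b=\bm U^T[\hat{\bm g}+\hat{\bm H}(\bm p-\bm y)]+\bm A\bar{\bm w}+\bm A^{1/2}\bm h,
\label{eq:newton}
\end{equation}
and add $\frac{4}{\theta^2a}\|\bm B\bm w-\bm b\|^2$ to $Q(\bm w)$.

\textbf{Restriction Move:} Let $\mathbb S$ be the span of the eigenvectors of $\bm A$ with eigenvalue below $2^{S-1}a$. Replace $\mathbb L$ by $\bm p+\bm U(\bar{\bm w}+\mathbb S)$.

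\begin{algorithm}[h]
\caption{One trial of \algname{} on the Euclidean ball}
\label{alg}
\begin{algorithmic}
\STATE $\mathbb L\leftarrow\mathbb R^n$
\FOR{$S$ phases (skip a phase if $\mathbb L$ is a point)}
\STATE $Q(\bm w)\leftarrow\frac a2\|\bm w\|^2$
\FOR{$J$ rounds}
\STATE Do a probe move and then a Newton move
\ENDFOR
\STATE Do a restriction move
\ENDFOR
\STATE Return a uniformly random point of $\mathbb L\cap\mathbb K$, or $\bm0$ if this set is empty
\end{algorithmic}
\end{algorithm}

\subsection{How \algname{} Works}

A probe centered at the unknown optimum would return its gradient with error $O(\eta)$. A probe centered at the origin imitates such a probe with probability about $e^{-R^2/\eta^2}$, in any dimension. We can afford a penalty of curvature $a\approx\eps/R^2$, and the optimality condition then turns a gradient error $e$ into a position error $e/a$. Progress therefore needs $e\lesssim\eps/R$. With $e\approx\eta$, the exponent is $R^4/\eps^2$.

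The Hessian probe cancels the first-order error. This gives $e\approx\eta^2$, and the exponent becomes $R^3/\eps$. The price is that the optimality condition is now a linear system $\bm B\bm w\approx\bm b$, which can be nearly singular in $R^4/\eps^2$ directions. The random tilt leaves it nearly singular in only a small fraction of them, so each phase cuts the dimension by a constant factor. This continues until about $R^3/\eps$ directions remain, which is the number that the error in $\hat{\bm H}$ can spoil.

The ball matters because it has a single Lagrange multiplier, which can be guessed. A box has one for each coordinate.

\subsection{The Global Guarantee}

\begin{theorem}
\label{thm:max}
Let $R\ge1$ and $0<\eps\le1/2$, and let $f$ satisfy Eq.~\eqref{eq:var}. Let $\mathbb K\ni\bm0$ be a closed convex subset of $\{\|\bm x\|\le R\}$. There is a randomized trial that takes time $\poly(n,R/\eps)$ and returns $\hat{\bm x}\in\mathbb K$ such that
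\[
\Pr\Big[F(\hat{\bm x})\ge\max_{\mathbb K}F-\eps\Big]\ge e^{-E},
\]
where
\begin{enumerate}
\item[(a)] $E=O\big(R^3\eps^{-1}\log^3(R/\eps)\big)$ if $\mathbb K$ is a Euclidean ball centered at $\bm0$;
\item[(b)] $E=O(R^4\eps^{-2})$ for every $\mathbb K$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{theorem}
\label{thm:margin}
For every base classifier, the margin problem can be solved with probability at least $0.99$ in time $\poly(n,C)\,e^{E}$, where
\begin{enumerate}
\item[(a)] $E=O\big(R^3\eps^{-1}\log^3(R/\eps)\big)$ if $d$ is the $\ell_2$ norm and $\mathbb X=\mathbb R^n$;
\item[(b)] $E=O(R^4\eps^{-2})$ for every norm, with or without a box;
\item[(c)] $E=O\big(R^2m^{-2}\log(R/\eps)\big)$ in case (a), under the following promise for a known $m\in(0,1]$. If $\rho_\eps\le r$, then some point $\bm x^*$ attaining $\rho_\eps$ and some class $i$ with $c_i(\bm x^*)=c(\bm x^*)$ satisfy $\sigma\|\nabla c_i(\bm x^*)\|\ge m$.
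\end{enumerate}
\end{theorem}

Three remarks follow. First, nothing is assumed about initialization, convexity or uniqueness. The promise in (c) is the gradient lower bound of \cite[Thm.~1, assumption 3]{zhang}, imposed at one point only.

Second, the attack is also a verifier. Eq.~\eqref{eq:var} is unaffected by adding a constant to $f$. Running the algorithms of (a) and (b) on $c-\eps$ therefore gives, with the same confidence, a certified radius between $\min\{r,\rho_{-\eps}\}$ and $\rho_0$.

Third, Thm.~\ref{thm:max} applies beyond smoothed classifiers. It covers ordinary networks that tolerate random noise, and it covers polynomials.

\begin{corollary}
\label{cor:plain}
Let $c_i$ be the logit differences of an unsmoothed ReLU network. Suppose that $\E(c_i(\bm x+\sigma\bm\xi)-c_i(\bm x))^2\le\nu^2$ for all $i\ne t$ and all $\|\bm x-\bm x_0\|\le\sigma R$, where $\nu>0$. Then its margin problem with tolerance $3\nu$ can be solved in the times of Thm.~\ref{thm:margin}(a) and (b), evaluated at $\eps=1/2$.
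\end{corollary}

\begin{corollary}
\label{cor:tensor}
Fix $D$. The spectral norm $\|\bm T\|_{\rm op}=\max_{\|\bm x_i\|=1}\bm T(\bm x_1,\dots,\bm x_D)$ of a real $n\times\dots\times n$ tensor of order $D$ can be computed to within $\eps\|\bm T\|_F$, with probability $0.99$, in time $\poly(n)\exp(O(\eps^{-1}\log^3(1/\eps)))$.
\end{corollary}

\subsection{Additional Implementation Details}
\label{sec:details}

\textbf{Box Constraint and Other Norms:} For a general $\mathbb K$, a trial uses only gradient probes. Put $\bm z_0=\bm0$, $a_j=2^j\eps/R^2$ and $\eta=\eps/(6R)$. In step $j$, draw $\bm y\sim\mathcal N(\bm z_j,\eta^2\bm I)$, estimate $\bm g_\eta(\bm y)$ by $\hat{\bm g}$, and set
\begin{equation}
\bm z_{j+1}=\Proj_{\mathbb K}\Big(\frac{\hat{\bm g}+\sum_{i\le j}a_i\bm z_i}{\sum_{i\le j}a_i}\Big).
\label{eq:general}
\end{equation}
Return $\bm z_j$ for the first $j$ with $2^{1-j}R^2\le\eps^2$.

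\textbf{Gradient Bounded Below:} On the ball of radius $\varrho$, put $\bm z_0=\bm0$, $\delta_j=2^{-j}R$ and $\eta_j=m\delta_j/(24R)$. In step $j$, draw $\bm y\sim\mathcal N(\bm z_j,\eta_j^2\bm I)$, estimate $\bm g_{\eta_j}(\bm y)$ by $\hat{\bm g}$, and set
\begin{equation}
\bm z_{j+1}=\varrho\,\hat{\bm g}/\|\hat{\bm g}\|,
\label{eq:align}
\end{equation}
or $\bm z_{j+1}=\bm0$ if $\hat{\bm g}=\bm0$. Return $\bm z_j$ for the first $j$ with $\delta_j<\eps/5$.

\textbf{Target and Radius Scan:} Let $N=\lceil20R/\eps\rceil$. For each class $i\ne t$ and each radius $jr/N$, $0\le j\le N$, run $O(e^E)$ trials on the part of $\mathbb X$ within that radius of $\bm x_0$. Estimate $-c_i$ at every candidate to within $\eps/5$, and accept the candidate if the estimate is at least $2\eps/5$. Return the accepted candidate closest to $\bm x_0$. If there is none, report $\rho_\eps>r$.

\section{Lower Bounds}
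\label{sec:lower}

We use two hypotheses. The first is ETH \cite{ipz} in its randomized form: for some $\delta>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $2^{\delta N}$. The second is the following.

\begin{quote}
\textbf{(T)} For no $\delta>0$ can a bounded-error algorithm distinguish $\|\bm T\|_{\rm op}\ge1$ from $\|\bm T\|_{\rm op}\le1/2$, for $k\times k\times k$ tensors, in time $\exp(O(k^{1-\delta}))$.
\end{quote}

A Gaussian tensor has spectral norm $O(\sqrt k)$. So (T) follows from the conjecture that detecting a rank-one spike of norm a large constant times $\sqrt k$ in Gaussian noise takes time $\exp(k^{1-o(1)})$. That conjecture is supported by low-degree lower bounds \cite{kwb}. We do not know how to derive (T) from ETH.

\begin{theorem}
\label{thm:lower}
Let $\eps=1/2$, $C=2$ and $\delta>0$. Suppose that the base classifier is the sign of a one-hidden-layer ReLU network of size $\poly(n)$, whose weights are given. Then no algorithm solves the margin problem with probability $2/3$ in time $\poly(n)\exp(O(R^{\chi-\delta}))$, where
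\begin{enumerate}
\item[(a)] $\chi=4$ for $\ell_p$ with any fixed $2<p\le\infty$, under ETH;
\item[(b)] $\chi=4$ for $\ell_2$ with $\mathbb X=[0,1]^n$, under ETH;
\item[(c)] $\chi=8/3$ for $\ell_2$ with $\mathbb X=\mathbb R^n$, under ETH;
\item[(d)] $\chi=3$ for $\ell_2$ with $\mathbb X=\mathbb R^n$, under (T).
\end{enumerate}
Moreover, let $R\ge2$ and $n\ge(R+5)^2$. An algorithm that sees an arbitrary base classifier only through its labels needs at least $e^{(R-1)^2/8}/3$ evaluations, even under the promise of Thm.~\ref{thm:margin}(c) with $m=1/2$.
\end{theorem}

ETH alone thus separates three regimes. The exponent is at most 2 under the gradient promise, between $8/3$ and 3 on the Euclidean ball, and 4 with a box or with $p>2$. The last statement of the theorem is the usual hidden-halfspace argument, included for completeness.

Under (T), the power of $1/\eps$ in Cor.~\ref{cor:tensor} is also optimal for $D=3$. Indeed $\|\bm T\|_F\le k\|\bm T\|_{\rm op}$, so $\eps=1/(4k)$ solves the problem in (T).

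\section{Conclusion}
\label{sec:conclu}

The global margin of any Gaussian-smoothed classifier can be computed, up to a score tolerance, by a number of restarts independent of the dimension. The cost depends on the geometry of the constraint. Its exponent is cubic in the radius for the Euclidean ball and quartic for a box or for $p>2$. Our constants are far too large for practical use, and we report no experiments. The main gap is that the optimality of the cubic exponent rests on (T), while ETH gives only $8/3$. We also leave open the exponent for $1\le p<2$.

\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{Proving Thm.~\ref{thm:max}}

We use four lemmas, which treat the probes, the tilt, one round and one phase. Write $\OPT=\max_{\mathbb K}F$. Parseval's identity for Hermite polynomials gives
\begin{equation}
\Var f(\bm x+\bm\xi)=\sum_{j\ge1}v_j,\qquad v_j=\|\nabla^jF(\bm x)\|_F^2/j!.
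\label{eq:parseval}
\end{equation}
Hence $\|\nabla F\|\le1$ and $\|\nabla^2F\|_F^2\le2$ on the ball of radius $R$.

\begin{lemma}
\label{lem:probe}
Let $0<\eta^2\le1/2$. There are estimators $\hat{\bm g}$ of $\bm g_\eta(\bm y)$ and $\hat{\bm H}$ of $\bm H_\eta(\bm y')$, with $\hat{\bm H}$ symmetric, that use $O(n^2/\eta^4)$ evaluations of $f$ and have the following property. If $\|\bm x\|\le R$ and $\bm y,\bm y'$ are independent samples of $\mathcal N(\bm z,\eta^2\bm I)$, then
\begin{enumerate}
\item[(i)] $\|\hat{\bm g}-\nabla F(\bm x)\|\le3\eta$ with probability at least $\frac14e^{-\|\bm x-\bm z\|^2/\eta^2}$;
\item[(ii)] with probability at least $\frac14e^{-2\|\bm x-\bm z\|^2/\eta^2}$, both
\[
\|\hat{\bm H}-\nabla^2F(\bm x)\|_F\le6\eta\quad\text{and}\quad
\|\hat{\bm g}+\hat{\bm H}(\bm x-\bm y)-\nabla F(\bm x)\|\le10\eta^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\bm z=\bm x$. Write $\bm y=\bm x+\eta\bm\xi$ and $\bm H=\nabla^2F(\bm x)$. By the semigroup property of Gaussian smoothing, the $j$th derivative of $\bm\xi\mapsto\bm g_\eta(\bm x+\eta\bm\xi)$ has mean $\eta^j\nabla^{j+1}F(\bm x)$. The degree-$j$ Hermite component of this map therefore has squared norm $(j+1)\eta^{2j}v_{j+1}$. Its components of degree 0 and 1 are $\nabla F(\bm x)$ and $\eta\bm H\bm\xi$. For $\bm H_\eta$, the squared norms are $(j+1)(j+2)\eta^{2j}v_{j+2}$. Both coefficient sequences are nonincreasing for $j\ge1$, and $\sum_jv_j\le1$. Thus
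\begin{gather*}
\E\|\bm g_\eta(\bm y)-\nabla F(\bm x)\|^2\le2\eta^2,\qquad
\E\|\bm g_\eta(\bm y)-\nabla F(\bm x)-\eta\bm H\bm\xi\|^2\le3\eta^4,\\
\E\|\bm H_\eta(\bm y')-\bm H\|_F^2\le6\eta^2.
\end{gather*}

To estimate Eq.~\eqref{eq:probe}, draw $\bm u\sim\mathcal N(\bm0,(1+1/n)\bm I)$ and $\bm u'\sim\mathcal N(\bm0,\bm I)$. Let $\omega(\bm u)=(1+1/n)^{n/2}e^{-\|\bm u\|^2/(2n+2)}$ be the importance weight. The variable
\[
s^{-1}\omega(\bm u)\,[f(\bm y+s\bm u)-f(\bm y+s\bm u')]\,\bm u
\]
is unbiased for $\bm g_\eta(\bm y)$. For $\bm H_\eta$, use $\bm y'$ and replace $s^{-1}\bm u$ by $s^{-2}(\bm u\bm u^T-\bm I)$. Since $\omega(\bm u)(n+\|\bm u\|^4)=O(n^2)$ uniformly, each second moment is $O(n^2)$ times the conditional variance of $f$ given the probe point. The mean of that conditional variance is at most 1 by Eq.~\eqref{eq:var}. Averaging $O(n^2/\eta^4)$ independent copies thus adds at most $\eta^4$ to each mean squared error above. The three bounds become $3\eta^2$, $4\eta^4$ and $7\eta^2$.

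The matrix $\hat{\bm H}$ is independent of $\bm\xi$, so $\E\|\eta(\hat{\bm H}-\bm H)\bm\xi\|^2\le7\eta^4$. It follows that
\[
\E\|\hat{\bm g}-\eta\hat{\bm H}\bm\xi-\nabla F(\bm x)\|^2\le2(4+7)\eta^4.
\]
By Markov's inequality, the events in (i) and (ii) fail with probabilities at most $1/3$ and $7/36+22/100$. Both numbers are below $1/2$.

For general $\bm z$, the likelihood ratio of $\mathcal N(\bm x,\eta^2\bm I)$ to $\mathcal N(\bm z,\eta^2\bm I)$ has second moment $e^{\|\bm x-\bm z\|^2/\eta^2}$. By Cauchy--Schwarz, an event of probability at least $1/2$ under the first law has probability at least $\frac14e^{-\|\bm x-\bm z\|^2/\eta^2}$ under the second. For (ii), apply the same argument to the pair $(\bm y,\bm y')$.
\end{proof}

\begin{lemma}
\label{lem:tilt}
Let $G$ be $C^2$ on a nonempty bounded open subset of $\mathbb R^k$, tend to $-\infty$ at its boundary, and equal $-\infty$ outside it. Let $M=\max G$, and suppose that $G(\bm u)\le M+\Delta-\|\bm u\|^2/2$ for all $\bm u$. Draw $\bm h\sim\mathcal N(\bm0,(\tau^2/k)\bm I)$. Let $\bm u(\bm h)$ be a measurably chosen maximizer of $G(\bm u)+\bm h^T\bm u$, and put $\bm N=-\nabla^2G(\bm u(\bm h))\succeq0$. With $\Gamma=2\tau\sqrt{2\Delta}+2\tau^2$, for every $\theta>0$,
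\[
\E[M-G(\bm u(\bm h))]\le\Gamma,\qquad
\E\,\#\{\text{eigenvalues of }\bm N\text{ at most }\theta\}\le2\theta k\Gamma/\tau^2.
\]
\end{lemma}

\begin{proof}
The function $\Psi(\bm h)=\max_{\bm u}[G(\bm u)+\bm h^T\bm u]$ is convex and Lipschitz, and $\Psi(\bm0)=M$. Since $G(\bm u)\le M-(\|\bm u\|^2/2-\Delta)_+$, we have
\[
\Psi(\bm h)\le M+\|\bm h\|\sqrt{2\Delta}+\|\bm h\|^2/2.
\]
Together with Jensen's inequality, this gives
\begin{equation}
M\le\E\Psi(\bm h),\qquad \E\Psi(2\bm h)\le M+\Gamma.
\label{eq:psi}
\end{equation}
Write $\bm u=\bm u(\bm h)$. Then $\Psi(2\bm h)\ge\Psi(\bm h)+\bm h^T\bm u$, so $M-G(\bm u)\le M-2\Psi(\bm h)+\Psi(2\bm h)$. Taking expectations proves the first claim.

Let $\bm e$ be a coordinate vector and $\bm v=(\bm N+\theta\bm I)^{-1}\bm e$. Use $\bm u\pm\delta\bm v$ as test points for $\Psi(\bm h\pm\delta\bm e)$. For every $\bm h$, this yields
\[
\liminf_{\delta\to0}\frac{\Psi(\bm h+\delta\bm e)+\Psi(\bm h-\delta\bm e)-2\Psi(\bm h)}{\delta^2}
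\ge2\bm e^T\bm v-\bm v^T\bm N\bm v\ge\bm e^T(\bm N+\theta\bm I)^{-1}\bm e.
\]
The second differences are nonnegative by convexity. Fatou's lemma therefore bounds $\E\operatorname{tr}(\bm N+\theta\bm I)^{-1}$ by the Laplacian at $\bm0$ of the smooth function $\bm z\mapsto\E\Psi(\bm z+\bm h)$. By Gaussian integration by parts, convexity and Eq.~\eqref{eq:psi}, this Laplacian equals
\[
\frac{k}{\tau^2}\E[\bm h^T\nabla\Psi(\bm h)]\le\frac{k}{\tau^2}\E[\Psi(2\bm h)-\Psi(\bm h)]\le\frac{k\Gamma}{\tau^2}.
\]
Each eigenvalue at most $\theta$ contributes at least $1/(2\theta)$ to the trace, which proves the second claim.
\end{proof}

We now analyze Alg.~\ref{alg}, with the parameters of Eq.~\eqref{eq:par}. The analysis uses a barrier that the algorithm never evaluates:
\[
\psi(\bm x)=\frac{\eps^2\varrho}{\varrho^2-\|\bm x\|^2}\quad(\|\bm x\|<\varrho),\qquad \Phi=F-\psi.
\]
Set $\Phi=-\infty$ outside the open ball. We have $\psi\le\eps$ on the ball of radius $\varrho-\eps$, so $\max\Phi\ge\OPT-2\eps$. Also
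\[
\nabla\psi=\lambda\bm x,\qquad \nabla^2\psi=\lambda\bm I+\lambda'\bm x\bm x^T,\qquad \lambda=\frac{2\psi^2}{\eps^2\varrho},\qquad\lambda'\ge0.
\]
Call $\bm x$ \emph{good} if $\Phi(\bm x)\ge\OPT-3\eps$. A good point has $\psi\le3\eps$, hence $\lambda\le18/\varrho$ and $\varrho-\|\bm x\|\ge\eps/6$. Within distance $\eps/12$ of a good point, $\psi\le12\eps$, and so $\|\nabla\Phi\|\le289$.

Fix a phase with $k\ge1$. Put $\phi(\bm w)=\Phi(\bm p+\bm U\bm w)$ and $\phi^*=\max\phi$, and assume that
\begin{equation}
\phi^*\ge\OPT-3\eps+4J\beta.
\label{eq:phase}
\end{equation}
Let $Q_j$ and $\bm A_j\succeq a\bm I$ be the penalty and its Hessian after $j$ rounds. Put
\[
\kappa=\frac{R^3}{\theta\beta}=\frac{R^2}{22\eta^2},\qquad
q=\min\Big\{\frac{k}{4J},\frac8{a^2}\Big\}+8\kappa.
\]

\begin{lemma}
\label{lem:round}
Let $j<J$, and suppose that $\max(\phi-Q_j)\ge\phi^*-(2j+1)\beta$. Conditionally on the past, the next round achieves both of the following with probability $e^{-O(\kappa)}$ or more:
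\begin{enumerate}
\item[(i)] $\max(\phi-Q_{j+1})\ge\phi^*-(2j+3)\beta$;
\item[(ii)] $\bm v^T\bm B\bm v\ge\frac\theta2\bm v^T\bm A_j\bm v$ for all $\bm v$ in a subspace of codimension at most $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bm A=\bm A_j$. In the variable $\bm u=\bm A^{1/2}(\bm w-\bar{\bm w})$, we have $Q_j\ge\|\bm u\|^2/2$. So $G=\phi-Q_j$ satisfies the hypothesis of Lem.~\ref{lem:tilt} with $\Delta=3J\beta$, and then $\Gamma\le\beta/20$. Let $\bm w$ be the tilted maximizer, $\bm x=\bm p+\bm U\bm w$ and $\bm H=\nabla^2F(\bm x)$. The expected number of eigenvalues at most $\theta$ is at most $1000\theta kJ=k/(10J)$. By Markov's inequality, with probability at least $1-1/20-2/5>1/2$ over $\bm h$,
\begin{equation}
\phi(\bm w)-Q_j(\bm w)\ge\phi^*-(2j+2)\beta,
\label{eq:value}
\end{equation}
and
\begin{equation}
\bm v^T(\bm A-\nabla^2\phi(\bm w))\bm v\ge\theta\,\bm v^T\bm A\bm v
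\label{eq:nondeg}
\end{equation}
on a subspace of codimension at most $k/(4J)$. Fix such an $\bm h$. The point $\bm x$ is good by Eqs.~\eqref{eq:phase} and~\eqref{eq:value}.

Eq.~\eqref{eq:nondeg} also holds on a subspace of codimension at most $8/a^2$. Indeed, $\bm U^T\bm H\bm U$ has at most that many eigenvalues above $a/2$. On the span of its other eigenvectors, $\bm A-\nabla^2\phi\succeq\bm A/2$, because $\psi$ is convex.

With probability $\eta^2/19$, we have $\lambda\le\hat\lambda\le\lambda+\eta^2/\varrho$. Independently, the event of Lem.~\ref{lem:probe}(ii) holds at $\bm x$ with probability at least $\frac14e^{-44\kappa}$. Since $\eta^{-2}\le22\kappa$, all three events hold with probability $e^{-O(\kappa)}$ or more. Assume that they do.

Stationarity of the tilted objective reads
\[
\bm U^T\nabla F(\bm x)-\lambda\bm w-\bm A(\bm w-\bar{\bm w})+\bm A^{1/2}\bm h=\bm0.
\]
Substituting in Eq.~\eqref{eq:newton} gives
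\[
\bm B\bm w-\bm b=\bm U^T[\nabla F(\bm x)-\hat{\bm g}-\hat{\bm H}(\bm x-\bm y)]+(\hat\lambda-\lambda)\bm w.
\]
So $\|\bm B\bm w-\bm b\|\le11\eta^2$, and the new penalty at $\bm w$ is at most $484\eta^4/(\theta^2a)=\beta$. With Eq.~\eqref{eq:value}, this proves (i).

For (ii), note that
\[
\bm B=\bm A-\nabla^2\phi(\bm w)+(\hat\lambda-\lambda)\bm I-\lambda'\bm w\bm w^T-\bm U^T(\hat{\bm H}-\bm H)\bm U.
\]
The matrix $\bm U^T(\hat{\bm H}-\bm H)\bm U$ has at most $144\eta^2/(\theta a)^2\le7\kappa$ eigenvalues above $\theta a/2$. Intersect the span of its other eigenvectors with $\bm w^\perp$ and with the larger of the two subspaces for Eq.~\eqref{eq:nondeg}. The codimension is at most $q$. On this intersection,
\[
\bm v^T\bm B\bm v\ge\theta\,\bm v^T\bm A\bm v-\tfrac{\theta a}2\|\bm v\|^2\ge\tfrac\theta2\bm v^T\bm A\bm v.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:phase}
Under Eq.~\eqref{eq:phase}, with probability $e^{-O(J\kappa)}$ or more, the phase ends with an affine subspace $\mathbb L'$ such that
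\[
\max_{\mathbb L'}\Phi\ge\phi^*-4J\beta,\qquad
\dim\mathbb L'\le\min\{k/4,\,8J/a^2\}+8J\kappa.
\]
\end{lemma}

\begin{proof}
On the ball, $Q_0\le\beta/2$, so Lem.~\ref{lem:round} applies for $j=0$. By induction, all $J$ rounds succeed with the stated probability. Assume that they do.

Put $\alpha_j=2^{2^j-1}a$. We claim that $\bm v^T\bm A_j\bm v\ge\alpha_j\|\bm v\|^2$ on a subspace of codimension at most $jq$. This is clear for $j=0$. For the inductive step, intersect with the subspace of Lem.~\ref{lem:round}(ii). There $\|\bm B\bm v\|\ge\frac\theta2\alpha_j\|\bm v\|$. Since $\bm A_{j+1}=\bm A_j+8\bm B^2/(\theta^2a)$, we obtain
\[
\bm v^T\bm A_{j+1}\bm v\ge2\alpha_j^2\|\bm v\|^2/a=\alpha_{j+1}\|\bm v\|^2.
\]
As $\alpha_J\ge2^{S-1}a$, the min-max theorem gives $\dim\mathbb S\le Jq$. This is the dimension bound.

Let $\bm w$ maximize $\phi-Q_J$. Then $\phi(\bm w)\ge\phi^*-(2J+1)\beta$, so the corresponding point is good. Also $Q_J(\bm w)\le3J\beta$. The squared distance from $\bm w$ to $\bar{\bm w}+\mathbb S$ is therefore at most
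\[
\frac{6J\beta}{2^{S-1}a}=\frac{12JR^2}{2^S}\le\Big(\frac\beta{300}\Big)^2,
\]
by the choice of $S$. Projecting onto $\mathbb L'$ thus lowers $\Phi$ by at most $\beta$. The total loss is at most $(2J+2)\beta\le4J\beta$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:max}]
We obtain accuracy $4\eps$ in (a) and $2\eps$ in (b). Rescaling $\eps$ then gives the theorem. The time bounds are immediate from the descriptions of the trials.

(a) If $\varrho<\eps$, return $\bm0$. Otherwise run Alg.~\ref{alg}. Initially $\max\Phi\ge\OPT-2\eps$, and $4SJ\beta=\eps$. Hence Eq.~\eqref{eq:phase} holds in each phase as long as the earlier phases have succeeded. All phases succeed with probability $e^{-O(SJ\kappa)}$ or more.

In that case the final $\mathbb L$ contains a good point $\bm x$. Its dimension satisfies
\[
k\le4^{-(S-1)}\cdot8J/a^2+\tfrac43\cdot8J\kappa=O(J\kappa),
\]
because $8J/a^2\le128S^5R^4/\eps^2\le2^{S-1}$. Shrinking $\mathbb L\cap\mathbb K$ about $\bm x$ by the factor $\eps/(2R)$ gives a subset within distance $\eps$ of $\bm x$. The output lies in this subset with probability $(\eps/2R)^k=e^{-O(SJ\kappa)}$, and then $F(\hat{\bm x})\ge\OPT-4\eps$. Finally,
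\[
SJ\kappa=O(S^2J^4R^3/\eps)=O\big(R^3\eps^{-1}\log^3(R/\eps)\big).
\]

(b) Run Eq.~\eqref{eq:general}. Let $Q_j(\bm x)=\sum_{i\le j}\frac{a_i}2\|\bm x-\bm z_i\|^2$. Let $\bm x_j$ maximize $F-Q_j$ over $\mathbb K$, with value $M_j$. We maintain the invariant $M_j\ge\OPT-\eps+2^{-j-1}\eps$, which holds for $j=0$. It implies $Q_j(\bm x_j)\le\eps$, and so $\|\bm x_j-\bm z_j\|^2\le2^{1-j}R^2$.

By first-order optimality, $\bm x_j$ equals the right side of Eq.~\eqref{eq:general} with $\nabla F(\bm x_j)$ in place of $\hat{\bm g}$. Projection is nonexpansive. So on the event of Lem.~\ref{lem:probe}(i) at $\bm x_j$, we have $\|\bm z_{j+1}-\bm x_j\|\le3\eta/a_j$. Then
\[
M_{j+1}\ge M_j-9\eta^2/a_j=M_j-2^{-j-2}\eps,
\]
which preserves the invariant.

There are $O(\log(R/\eps))$ steps. They all succeed with probability at least
\[
4^{-O(\log(R/\eps))}\exp\Big(-\sum_{j\ge0}2^{1-j}R^2/\eta^2\Big)=e^{-O(R^4/\eps^2)}.
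\]
At the end $\|\bm z_j-\bm x_j\|\le\eps$, so $F(\bm z_j)\ge\OPT-2\eps$.
\end{proof}

\subsection{Proving Thm.~\ref{thm:margin} and the Corollaries}

\begin{proof}[Proof of Thm.~\ref{thm:margin}]
Rescale to $\bm x_0=\bm0$ and $\sigma=1$, and run the scan of Section~\ref{sec:details}. The function $f_i=\pi_i-\pi_t$ takes values in $[-1,1]$, so it satisfies Eq.~\eqref{eq:var}, and its smoothing is $F_i=-c_i$. By Hoeffding's inequality and a union bound, all estimates are accurate with probability $0.995$, within the stated time. Every accepted candidate then has $c<0$ and lies within the cap. This settles the case $\rho_\eps>r$.

Suppose that $\rho_\eps\le r$ is attained at $\bm x^*$, with $F_i(\bm x^*)\ge\eps$. Let $\varrho$ be the largest scanned radius not exceeding $\rho_\eps$. It suffices to show that a trial at class $i$ and radius $\varrho$ finds $F_i\ge3\eps/5$ with probability at least $e^{-E}$. Such a candidate is accepted, and $O(e^E)$ trials produce one with probability $0.995$.

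Shrinking $\bm x^*$ to norm $\varrho$ keeps it in $\mathbb X$ and moves it by at most $R/N\le\eps/20$ in $\ell_2$. The maximum of $F_i$ at this radius is thus at least $19\eps/20$. Thm.~\ref{thm:max} with accuracy $\eps/5$ now gives (a) and (b).

For (c), take $\bm x^*$ and $i$ from the promise. We may assume $\bm x^*\ne\bm0$, since otherwise the candidate at radius zero is accepted. By continuity and minimality, $F_i(\bm x^*)=\eps$, and $\bm x^*$ maximizes $F_i$ on the ball of radius $\rho_\eps$. Hence
\[
\bm x^*=\rho_\eps\nabla F_i(\bm x^*)/\|\nabla F_i(\bm x^*)\|.
\]
Suppose that $\|\bm z_j-\bm x^*\|\le\delta_j$ and $\delta_j\ge\eps/5$ in Eq.~\eqref{eq:align}. The event of Lem.~\ref{lem:probe}(i) at $\bm x^*$ has probability at least $\frac14e^{-576R^2/m^2}$. On this event,
\[
\|\bm z_{j+1}-\bm x^*\|\le\frac{\eps}{20}+\frac{6R\eta_j}{m}\le\frac{\delta_j}2.
\]
After $O(\log(R/\eps))$ successful steps, the distance is below $\eps/5$, and so $F_i\ge4\eps/5$.
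\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:plain}]
Take $f_i(\bm u)=-c_i(\bm x_0+\sigma\bm u)/\nu$. It satisfies Eq.~\eqref{eq:var}, and $|F_i-f_i|\le1$ on the ball of radius $R$. At a point attaining $\rho_{3\nu}$, some $F_i$ is at least 2. The radius scan with $\eps=1/2$ loses at most $1/40$, and Thm.~\ref{thm:max} loses at most $1/2$. The resulting candidate has $F_i>1$, and so $c_i<0$. Accept exactly those candidates at which $c<0$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:tensor}]
Normalize $\|\bm T\|_F=1$, and let $f=2^{-D/2}\bm T(\bm x_1,\dots,\bm x_D)$ on $\mathbb R^{Dn}$. Multilinearity gives $F=f$. On the unit ball, $f(\bm x+\bm\xi)$ expands into $2^D$ orthogonal terms, each with second moment at most $2^{-D}$. So Eq.~\eqref{eq:var} holds with $R=1$. The maximum over the unit ball is $(2D)^{-D/2}\|\bm T\|_{\rm op}$. Repeat the trial of Thm.~\ref{thm:max}(a) with accuracy $(2D)^{-D/2}\eps$, and keep the best value.
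\end{proof}

\subsection{Proving Thm.~\ref{thm:lower}}

Throughout, $\bm x_0=\bm0$, $\sigma=1$, $t=0$, and $k$ is large. For a polynomial $P$, put $V(\bm x)=\sum_{j\ge1}\|\nabla^jP(\bm x)\|_F^2/j!$. Call $\bm x$ \emph{clear} if $\|\bm x\|\le k/2$ and $|P(\bm x)|\ge10\sqrt{V(\bm x)}+2$.

\begin{lemma}
\label{lem:test}
Let $P$ have degree at most 4, at most $3k$ variables, and coefficients bounded by $\poly(k)$. In polynomial time one can build a one-hidden-layer ReLU base classifier with the following property. At every clear point, $c\le-0.9$ if $P>0$, and $c\ge0.9$ if $P<0$.
\end{lemma}

\begin{proof}
Replace each power of each variable by the monic Hermite polynomial of that degree. The result $\tilde P$ satisfies $\E\tilde P(\bm x+\bm\xi)=P(\bm x)$, and its variance is $V(\bm x)$ by Eq.~\eqref{eq:parseval}. By polarization, $\tilde P$ is a combination of polynomially many powers of linear forms. Piecewise linear interpolation of these powers gives a network of size $\poly(k)$ that is within 1 of $\tilde P$ on $[-k,k]^n$. Output class 1 where the network is positive. At a clear point, Chebyshev's inequality shows that its sign at $\bm x+\bm\xi$ agrees with that of $P(\bm x)$ with probability at least $0.99-o(1)$.
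\end{proof}

In each reduction below, a yes instance has a clear point with $P>0$ in the search region. In a no instance, every point of the region is clear with $P<0$. By Lem.~\ref{lem:test}, solving the margin problem tells the two apart.

We use the following consequence of sparsification \cite{ipz}, the quasi-linear PCP theorem \cite{dinur} and the bounded-degree reductions of \cite{py}. There are constants $D$ and $\gamma>0$ such that, under ETH, no bounded-error algorithm solves the next problem in time $\exp(O(k^{1-\delta}))$, for any $\delta>0$. The input is a graph with $k$ vertices and degree at most $D$, and an integer $s\le k$. The task is to decide whether its independence number $\alpha$ is at least $s$ or at most $s-\gamma k$.

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
For such a graph, let
\[
I(\bm u)=\sum_iu_i-\sum_{\text{edges }ij}u_iu_j,\qquad I_\pm(\bm v)=I\big((\bm1+\bm v)/2\big).
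\]
The maximum of $I_\pm$ over sign vectors is $\alpha$. For $\bm v\in\mathbb R^k$, let $\bm e$ be the difference between $\bm v$ and a nearest sign vector. Expanding at that sign vector and using the degree bound,
\begin{equation}
I_\pm(\bm v)\le\alpha+O(\sqrt k\|\bm e\|+\|\bm e\|^2)\le\alpha+\gamma k/4+M_1\|\bm e\|^2
\label{eq:round}
\end{equation}
for a constant $M_1$. Below, $\bm v=\bm x/\zeta$ for a scale $\zeta\le1$, and $M_2$ is a sufficiently large constant.

(a) Take $r=\zeta k^{1/p}$, so that $R=\zeta\sqrt k$. There is $\mu_p>0$ such that
\[
k-\|\bm v\|^2\ge\mu_p\|\bm e\|^2
\]
throughout the search region. For $p=\infty$, this follows from $1-u^2\ge(1-u)^2$ on $[0,1]$. For finite $p$, sum the inequality
\[
1-u^2+\tfrac2p(u^p-1)\ge\mu_p(u-1)^2\qquad(u\ge0)
\]
over $u=|v_i|$. It holds because the left side is positive except at $u=1$, has second derivative $2(p-2)>0$ there, and grows faster than $u^2$. Set
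\[
P=I_\pm(\bm v)-(M_1/\mu_p)(k-\|\bm v\|^2)-s+\gamma k/4.
\]
In a yes instance, $P\ge\gamma k/4$ at some sign vector $\bm v$. In a no instance, Eq.~\eqref{eq:round} gives $P\le-\gamma k/2$ on the whole region. Also $V=O(k/\zeta^4)$ there. With $\zeta=M_2k^{-1/4}$, the required points are clear, and $R=O(k^{1/4})$. Time $\poly(n)\exp(O(R^{4-\delta}))$ would then be $\exp(O(k^{1-\delta/4}))$, which contradicts ETH.

(b) Take $r=\zeta\sqrt s$ and $P=I(\bm v)-s+\gamma k/4$. In a yes instance, the indicator vector $\bm v$ of an independent set of size $s$ gives a point of the region with $P=\gamma k/4$. Let $\bm G$ be the adjacency matrix. The Motzkin--Straus theorem \cite{ms} states that $\bm v^T(\bm I+\bm G)\bm v\ge(\sum_iv_i)^2/\alpha$ for $\bm v\ge\bm0$. On the region, therefore,
\[
I(\bm v)\le\sum_iv_i-\frac{(\sum_iv_i)^2}{2\alpha}+\frac{\|\bm v\|^2}2\le\frac{\alpha+s}2.
\]
So $P\le-\gamma k/4$ in a no instance. Again $V=O(k/\zeta^4)$, and we finish as in (a).

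(c) Take $r=\zeta\sqrt k$. Put $W=\sum_i(v_i^2-1)^2\ge\|\bm e\|^2$ and
\[
P=I_\pm(\bm v)-(M_1+1)W-s+\gamma k/4.
\]
A yes instance has a point with $W=0$ and $P\ge\gamma k/4$. A no instance has $P\le-\gamma k/2-W$ everywhere. We have $\sum_iv_i^4\le2(k+W)$ and $\sum_iv_i^6\le(\sum_iv_i^4)^{3/2}$. Bounding the first derivative and the higher derivatives separately gives
\[
V=O\big(\zeta^{-2}(k+W)^{3/2}+\zeta^{-8}(k+W)\big).
\]
At the required points, $V/P^2=O(\zeta^{-2}k^{-1/2}+\zeta^{-8}k^{-1})$. They are clear for $\zeta=M_2k^{-1/8}$, and then $R=O(k^{3/8})$.

(d) We may assume that the entries of $\bm T$ are at most $1/2$ in absolute value, since otherwise the answer is yes. On $\mathbb R^{3k}$, take $r=R$ and
\[
P=\bm T(\bm x_1,\bm x_2,\bm x_3)-\tfrac34(R/\sqrt3)^3.
\]
The maximum of the cubic term over the ball is $(R/\sqrt3)^3\|\bm T\|_{\rm op}$. Bounding its derivatives of orders 3, 2 and 1 gives
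\[
V\le\|\bm T\|_{\rm op}^2\,(k^2+kR^2+R^4).
\]
With $R=M_2k^{1/3}$, this is at most $2k^2\|\bm T\|_{\rm op}^2$. In a yes instance, the maximizer has $P\ge\frac14(R/\sqrt3)^3\|\bm T\|_{\rm op}$. In a no instance, $P\le-\frac14(R/\sqrt3)^3$ on the ball. These points are clear, so an exponent $3-\delta$ contradicts (T).

For the last statement, take $r=R$ and a uniformly random unit vector $\bm u$. Give $\bm z$ class 1 exactly when $\bm u^T\bm z\ge R-1$ and $\|\bm z\|\le2\sqrt n$. For $\|\bm x\|\le R$, the second condition fails at $\bm x+\bm\xi$ with probability at most $e^{-25/2}$. It therefore changes the class probability and its gradient by at most $0.002$, compared with the halfspace.

It follows that $c(\bm0)>0$ and $c(R\bm u)<-1/2$. Where $c=-1/2$ in the ball, $\|\nabla c\|>0.6$, because the Gaussian density at its upper quartile exceeds $0.31$. So the promise holds, and the algorithm must return a point. On the constant classifier it must not.

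By the standard bound on spherical caps, a fixed query has class 1 with probability at most $e^{-(R-1)^2/8}$ over $\bm u$. Apply a union bound to the queries made on the constant classifier. With fewer than $e^{(R-1)^2/8}/3$ queries, the two runs differ with probability less than $1/3$, so they cannot both be correct with probability $2/3$.
\end{proof}

\end{document}
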